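\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the limits of explicit trust-region radii\\ for ill-posed nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how fast a regularizing trust-region method can be when its radius is
given by an explicit formula. We consider formulas that are homogeneous in the current residual,
depend continuously on the norms of the Jacobian, of the residual and of $m$ successive
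Jacobian products, and amplify the error by a bounded factor on linear problems. Under Hanke's
nonlinearity condition, each of them needs, in the worst case, order $(m\delta)^{-1/2}$ iterations or more
to reach the noise level $\delta$. For close initial guesses we give a formula that attains this
bound up to an additive logarithm, whereas the radius of Bellavia, Morini and Riccietti needs
order $\delta^{-2}$. For sufficiently close guesses, one number kept from the previous
iteration reduces the count to $O(|\log\delta|)$.
\end{abstract}

\section{Introduction}
Iterative methods for ill-posed nonlinear systems must take steps that are short enough not to
amplify the noise, and long enough to reach the noise level at a reasonable cost. In a
trust-region method this balance is set by the radius. In this work we study how well it can be
set by a formula that is evaluated before the step is computed.

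Let
\begin{equation}\label{prob}
F(x)=y,
\end{equation}
where $F:\R^n\to\R^n$ has a continuous Jacobian $J$, and let the available data satisfy
$\|y-\yd\|\le\delta$, $\delta>0$. At an iterate $x_k$ we write $r_k=F(x_k)-\yd$, $J_k=J(x_k)$ and
$g_k=J_k^Tr_k$. Given $\tau>1$, the discrepancy principle stops the process at the first index
$k_*$ such that
\begin{equation}\label{disc}
\|r_{k_*}\|\le\tau\delta .
\end{equation}
Since (\ref{prob}) stands for a discretized inverse problem, bounds on $k_*$ should involve neither
$n$ nor the small singular values of $J$.

The regularizing Levenberg--Marquardt method of Hanke \cite{hanke} fixes $q\in(0,1)$ and computes
a step $p_k$ for which the \emph{$q$-condition}
\begin{equation}\label{qcond}
\|r_k+J_kp_k\|\ge q\|r_k\|
\end{equation}
holds with equality. From a good initial guess it stops after $O(|\log\delta|)$ iterations, see
also \cite[Ch.~4]{kns}. Its parameter is defined implicitly, as is that of the range-relaxed variant
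\cite{lms}. For trust-region methods, condition (\ref{qcond}) was taken as a hypothesis by Wang and
Yuan \cite{wy}. Then Bellavia, Morini and Riccietti \cite[Lemma 3.2]{bmr} showed that it can be
guaranteed in advance, by any radius
\begin{equation}\label{bmr}
\Delta_k\le(1-q)\,\|g_k\|/\|J_k\|^2 .
\end{equation}
The proof of their Theorem 4.2 gives $k_*=O(\delta^{-2})$. Radii of the same type were later used
for elliptical and inexact trust regions \cite{br,bdr}, and the bound reported in \cite{bdr}, for a
stopping test on the gradient, is again $O(\delta^{-2})$. It is natural to ask whether a better
formula than (\ref{bmr}), possibly using a few more products with $J_k$ and $J_k^T$, can close
the exponential gap to Hanke's method.

Our main contribution is a negative answer for a broad class of formulas. A \emph{rule of
order $m$} is a continuous function of $\|J_k\|$ and of the norms of the first $m+1$ vectors
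$r_k,\,J_k^Tr_k,\,J_kJ_k^Tr_k,\dots$, which is homogeneous of degree one in $r_k$. We do not ask it to
enforce (\ref{qcond}), but only to be \emph{stable}: on linear problems, one step may increase
the error by at most a fixed factor. For every such rule and every small $\delta$ we construct a
system that satisfies the local assumptions of \cite{hanke,bmr} and on which
\[
k_*\ge \mathrm{const}\cdot(m\delta)^{-1/2}.
\]
The least-squares function of this system is a convex quadratic. The delay is caused only by a
slow rotation of the residual vector.

The bound is sharp in both $m$ and $\delta$. Under the same kind of local assumptions, we give a
rule of order $m$ that enforces (\ref{qcond}) and stops after $O((m\delta)^{-1/2}+|\log\delta|)$
iterations. For $m=1$ it is
\begin{equation}\label{polyak}
\Delta_k=(1-q)\,\|r_k\|^2/\|g_k\| .
\end{equation}
Thus the exponent $2$ of \cite{bmr} can be lowered to $1/2$, and no stable rule of fixed order
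lowers it further. The obstruction needs both nonlinearity and lack of memory. On linear problems
(\ref{polyak}) takes $O(|\log\delta|)$ iterations. On nonlinear problems, from a sufficiently close
guess, so does a variant that remembers one number from the previous step.

Several of our tools have earlier sources. Up to a constant, (\ref{polyak}) is the length of
Polyak's step \cite{polyak}. It is used as a radius for linear models of convex functions in
\cite{rgl}, and a related quotient estimates the Lagrange multiplier of iterated Tikhonov
regularization in \cite{bls}. For exact minimization of convex functions over balls, Richt\'arik and
Li \cite{rl} prove sublinear rates for radii proportional to the gradient norm or to powers of the
objective gap. The use of moments to bound the trust-region subproblem goes back to Golub and von
Matt \cite{gvm}, and the Chebyshev spectrum in Lemma \ref{cheb} is the device of Nemirovsky
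\cite{nem}. Lower bounds for Newton-type and Gauss--Newton methods, such as those in \cite{cgt1,yg},
concern general smooth problems. Ours holds within a class on which Hanke's method converges linearly
in the residual. To our knowledge, no lower bound for a class of regularizing radii was known.

The paper is organized as follows. In \S\ref{sec:tr} we recall the method and define the rules. In
\S\ref{sec:low} we prove the lower bound, and in \S\ref{sec:up} we show that it is attained. The
radius with memory is analyzed in \S\ref{sec:mem}.

{\bf Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm,
and $B_R(x)$ is the closed ball with center $x$ and radius $R$. We omit the superscript $\delta$ on the
iterates. The Taylor remainder is $E(x,\tilde x)=F(\tilde x)-F(x)-J(x)(\tilde x-x)$.

\section{Regularizing trust-region methods and explicit radii}\label{sec:tr}
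Given a matrix $J$, a vector $r$ and $\Delta>0$, let $p=p(J,r,\Delta)$ be the minimum norm solution of
\[
\min_p\ \tfrac12\|r+Jp\|^2\quad\mbox{s.t. }\|p\|\le\Delta ,
\]
and let $s=r+Jp$. There is a multiplier $\lambda\ge0$ such that \cite{cgt}
\begin{equation}\label{kkt}
J^Ts=-\lambda p,\qquad \lambda(\Delta-\|p\|)=0 .
\end{equation}
Expanding $\|r\|^2=\|s-Jp\|^2$, we find the predicted reduction
\begin{equation}\label{pred}
pred=\tfrac12\|r\|^2-\tfrac12\|s\|^2=\tfrac12\|Jp\|^2+\lambda\|p\|^2 .
\end{equation}
In particular $\|s\|\le\|r\|$ and $\|Jp\|\le\|r\|$. If $J=J(x)$ and $r=F(x)-\yd$, we also set
\[
ared=\tfrac12\|r\|^2-\tfrac12\|F(x+p)-\yd\|^2,\qquad \rho=ared/pred .
\]
The following scheme is Algorithm 3.1 of \cite{bmr}, with the choice of the radius left open. It is
run until (\ref{disc}) holds. Outside the loop, $\Delta_k$, $p_k$ and $\lambda_k$ refer to the accepted step.

\begin{center}
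\fbox{\parbox{0.92\textwidth}{
{\bf Algorithm 2.1: $k$th trust-region iteration}\\[1ex]
Given $x_k$ and $\eta,\gamma\in(0,1)$.\\[0.5ex]
{\bf 1.} Choose a radius $\Delta_k>0$.\\
{\bf 2.} Compute $p_k=p(J_k,r_k,\Delta_k)$ and its ratio $\rho_k$.\\
{\bf 3.} If $\rho_k<\eta$, replace $\Delta_k$ by $\gamma\Delta_k$ and return to Step 2.\\
{\bf 4.} Set $x_{k+1}=x_k+p_k$.}}
\end{center}

Apart from the size and the center of the ball, our assumptions are those of the local analysis in \cite{bmr}.

\begin{assumption}\label{A1}
There are a solution $\xd$ of (\ref{prob}) and constants $R,\kappa>0$, $c\ge0$ such that
$\|x_0-\xd\|\le R$ and, for all $x,\tilde x\in B_{2R}(\xd)$, we have $\|J(x)\|\le\kappa$ and
\begin{equation}\label{hanke}
\|E(x,\tilde x)\|\le c\,\|\tilde x-x\|\,\|F(\tilde x)-F(x)\| .
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
We have $1/\tau<q<1$ and $cR\le\chi$, where $\chi<(q\tau-1)/(1+\tau)$.
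\end{assumption}

From now on, $C$ denotes positive constants that depend only on $q,\tau,\chi,\eta,\gamma$. In Lemmas
\ref{step} and \ref{transfer} they depend only on $q,\tau,\chi$. Since $\chi<1$, condition
(\ref{hanke}) gives
\begin{equation}\label{incr}
\|F(\tilde x)-F(x)\|\le\frac{\|J(x)(\tilde x-x)\|}{1-\chi},\qquad x,\tilde x\in B_{2R}(\xd),\quad \|\tilde x-x\|\le R .
\end{equation}
The next lemma describes a single step. Its first part is the monotonicity argument of \cite{hanke,bmr}.

\begin{lemma}\label{step}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $x\in B_R(\xd)$, $J=J(x)$, $r=F(x)-\yd$ and
$\|r\|>\tau\delta$. Then $J^Tr\ne0$. If $p=p(J,r,\Delta)$ satisfies $\|r+Jp\|\ge q\|r\|$, then
\begin{description}
\item[(i)] $\lambda>0$, $\|p\|=\Delta$ and $\|x+p-\xd\|^2+\Delta^2\le\|x-\xd\|^2$, so that $\Delta\le R$;
\item[(ii)] $\|r\|^2\le CR\lambda\Delta$;
\item[(iii)] $\|E(x,x+p)\|\le Cc\Delta\|Jp\|$ and $1-\rho\le Cc\sqrt{R\Delta}$.
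\end{description}
\end{lemma}
\begin{proof}
{\it (i)--(ii)} Let $e=x-\xd$. By (\ref{hanke}),
\[
\|r-Je\|\le\delta+\chi(\|r\|+\delta)\le q_0\|r\|,\qquad q_0=\chi+\frac{1+\chi}{\tau}<q .
\]
Hence $r^TJe>0$ and $J^Tr\neq 0$. Since $s-J(e+p)=r-Je$, equation (\ref{kkt}) yields
\[
-\lambda p^T(e+p)=s^TJ(e+p)\ge\|s\|\,(\|s\|-q_0\|r\|)\ge q(q-q_0)\|r\|^2 .
\]
Thus $\lambda>0$, $\|p\|=\Delta$ and $\|e\|^2=\|e+p\|^2-2p^T(e+p)+\Delta^2\ge\|e+p\|^2+\Delta^2$.
The left-hand side of the last display is at most $\lambda\Delta R$, which gives (ii).

{\it (iii)} The bound on $E=E(x,x+p)$ follows from (\ref{hanke}) and (\ref{incr}). The new residual is $s+E$, so
\[
pred-ared\le\|s\|\,\|E\|+\tfrac12\|E\|^2\le Cc\Delta\,\|Jp\|\,\|r\| .
\]
By (\ref{pred}) and (ii), $pred\ge\sqrt{2\lambda}\,\Delta\|Jp\|\ge C^{-1}\sqrt{\Delta/R}\;\|Jp\|\,\|r\|$.
Comparing the two estimates proves the claim.
\end{proof}

We now say what we mean by an explicit radius. The \emph{moments} of a pair $(J,r)$ are
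\[
\mu_j=r^T(JJ^T)^jr,\qquad j\ge0 .
\]
They are the squared norms of $r,\,J^Tr,\,JJ^Tr,\dots$, so $\mu_0,\dots,\mu_m$ cost $m$ matrix-vector products.

\begin{definition}\label{rule}
A \emph{rule of order} $m\ge1$ assigns a number $D(J,r)>0$ to every pair with $J^Tr\ne0$, in such a way that
\begin{description}
\item[(a)] $D(J,r)$ is a continuous function of $(\|J\|,\mu_0,\dots,\mu_m)$, the same in all dimensions;
\item[(b)] $D(J,tr)=tD(J,r)$ for all $t>0$.
\end{description}
The rule is \emph{$M$-stable}, where $M\ge1$, if for every linear problem $F(x)=Jx$, every solution
$\xd$, and all $\delta$, $\yd$, $x_0$ with $\|r_0\|>\tau\delta$, the step $p=p(J,r_0,D(J,r_0))$ satisfies
$\|x_0+p-\xd\|\le M\|x_0-\xd\|$.
\end{definition}

A rule is used by taking $\Delta_k=D(J_k,r_k)$ in Step 1. Property (b) says that the method does not
change when unknowns and data are rescaled by a common factor. By Lemma \ref{step} with $c=0$,
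every rule that enforces the $q$-condition for some $q>1/\tau$ is $1$-stable. This covers the upper bound in
(\ref{bmr}). More generally, write $g=J^Tr$. On linear problems with $\|r\|>\tau\delta$ we have
$g^T(x-\xd)\ge(1-1/\tau)\|r\|^2$, so every rule bounded by a multiple of $\|r\|^2/\|g\|$ is
$M$-stable for some $M$. Examples are all positive multiples of $\|r\|/\|J\|$ and of the Cauchy length
$\|g\|^3/\|Jg\|^2$.

For the radii (\ref{bmr}), the order $\delta^{-2}$ is reached on a linear problem. Take
$F(x)=\diag(\kappa,\sigma)x$ with $\sigma=2\tau\delta/R\le\kappa$, $\yd=y=0$ and $x_0=(0,R)^T$. The iterates
stay on the segment from $x_0$ to $0$, each step has length at most $(1-q)\sigma^2R/\kappa^2$, and a
distance $R/2$ must be covered. Hence
\begin{equation}\label{slow}
k_*\ge\frac{\kappa^2R^2}{8(1-q)\tau^2\delta^2}.
\end{equation}

\section{A lower bound for all stable rules}\label{sec:low}
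The proof has three parts. First, a stable rule must be cautious whenever the moments do not reveal
that the residual belongs to a small singular value. Second, a very small perturbation of the residual
suffices to hide this fact. Third, a nonlinear map satisfying (\ref{hanke}) can restore that
perturbation after every step.

\begin{lemma}\label{ritz}
Let $D$ be an $M$-stable rule of order $m$, and let $r\ne0$, $\theta>0$. If $\|J^Tz\|\ge\theta\|z\|$ for all $z$ in
$\mathcal K=\mathrm{span}\{(JJ^T)^jr:\,0\le j\le m\}$, then $D(J,r)\le2M\|r\|/\theta$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\mathcal K$ and let $\hat J=\Pi J$. By induction,
$(\hat J\hat J^T)^jr=(JJ^T)^jr$ for $j\le m$. Moreover $\|\hat J^Tz\|\ge\theta\|z\|$ on $\mathcal K$. Hence
$\hat J$ has range $\mathcal K$, and $\hat Je=r$ for some $e$ with $\|e\|\le\|r\|/\theta$.

For small $\varepsilon>0$ consider the linear problem with
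\[
J_\varepsilon=\diag(\hat J,\|J\|,\varepsilon^2),\quad \xd=0,\quad \yd=(0,0,-\varepsilon),\quad
\delta=\varepsilon,\quad x_0=(e,0,0).
\]
Its initial residual $r_\varepsilon=(r,0,\varepsilon)$ has norm larger than $\tau\delta$. We have
$\|J_\varepsilon\|=\|J\|$, and the moments of $(J_\varepsilon,r_\varepsilon)$ are $\mu_j+\varepsilon^{4j+2}$ for $j\le m$.
Therefore $D(J_\varepsilon,r_\varepsilon)\to D(J,r)$ as $\varepsilon\to0$. Every unconstrained minimizer of
$\|r_\varepsilon+J_\varepsilon p\|$ has last component $-1/\varepsilon$, so the trust region is active for small
$\varepsilon$. By stability, the step $p$ then satisfies
\[
D(J_\varepsilon,r_\varepsilon)=\|p\|\le\|x_0\|+\|x_0+p\|\le(1+M)\|e\|\le 2M\|r\|/\theta .\qedhere
\]
\end{proof}

The same polynomials serve in the lower and in the upper bound. For odd $j=2l+1$, let $P_j$ be the
polynomial of degree $l$ defined by
\[
P_j(\sin^2\phi)=\frac{\sin j\phi}{j\sin\phi}=\frac1j\sum_{i=-l}^{l}\cos2i\phi .
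\]
For $t\in[0,1]$ we have
\begin{equation}\label{poly}
|P_j(t)|\le1,\qquad \sqrt t\,|P_j(t)|\le1/j,\qquad |1-P_j(t)|\le(j-1)\sqrt t .
\end{equation}
The last bound follows from $0\le1-\cos2i\phi\le2|\sin i\phi|\le2l\,|\sin\phi|$.

\begin{lemma}\label{cheb}
Let $N=2m+1$, $0<\sigma<1/N$, and
\[
A=\diag(\sigma,\varsigma_1,\dots,\varsigma_{m+1}),\qquad \varsigma_i=\sin\frac{(2i-1)\pi}{2N}\in\Big[\frac1N,1\Big].
\]
There is $w\in\R^{m+1}$ with $\|w\|\le1$ such that the vectors $r(W)=(1,Ww)$ satisfy
\[
D(A,r(W))\le 4MN/W,\qquad 0<W\le1,
\]
for every $M$-stable rule $D$ of order $m$.
\end{lemma}
\begin{proof}
Let $\ell_1,\dots,\ell_{m+1}$ be the Lagrange polynomials of degree $m$ for the increasing nodes
$\varsigma_i^2$, and set $w_i=(|\ell_i(\sigma^2)|/(N\varsigma_i))^{1/2}$. Since $\sigma<\varsigma_1$, the sign of
$\ell_i(\sigma^2)$ is $(-1)^{i-1}$. Also $P_N$ has degree $m$ and
$P_N(\varsigma_i^2)=(-1)^{i-1}/(N\varsigma_i)$. Hence
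\[
\|w\|^2=\sum_i\ell_i(\sigma^2)P_N(\varsigma_i^2)=P_N(\sigma^2)\le1 .
\]
Let $P$ be any polynomial of degree at most $m$ and put $\Sigma=\sum_iw_i^2\varsigma_i^2P(\varsigma_i^2)^2$. By
interpolation and the Cauchy--Schwarz inequality,
\[
|P(\sigma^2)|\le N\sum_iw_i^2\varsigma_i|P(\varsigma_i^2)|\le N\sqrt\Sigma .
\]
Thus $z=P(AA^T)r(W)$ satisfies
\[
\|z\|^2=P(\sigma^2)^2+W^2\sum_iw_i^2P(\varsigma_i^2)^2\le2N^2\Sigma,\qquad \|A^Tz\|^2\ge W^2\Sigma .
\]
The claim follows from Lemma \ref{ritz}, with $\theta=W/(\sqrt2N)$ and $\|r(W)\|\le\sqrt2$.
\end{proof}

Next we build a map that presents the same linearized problem, up to an isometry and a scaling of the residual, at
all points of a segment. A slow real rotation of the data space produces this self-similarity.
A faster complex rotation, which has no effect on the linearized problems along the segment, makes (\ref{hanke}) hold on a whole
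ball, with a constant that does not depend on the conditioning.

\begin{lemma}\label{twist}
Let $0<\varepsilon\le1/400$, $A\in\R^{d\times d}$, and let $a\in\R^d$ be a unit vector. Suppose that $Aa=r+b$, where
\begin{equation}\label{hyp}
r\ne0,\qquad b^Tr=0,\qquad \|b\|\le\varepsilon^2\|r\|,\qquad \|Ah\|\ge\tfrac34\|r\|\,\|h\|\quad\mbox{for all }h .
\end{equation}
Let $L=A-ba^T$. Then there is a $C^\infty$ map $G:\R^d\to\R^{2d}$ such that
\begin{description}
\item[(i)] $\|G(x)\|=\|Lx\|$ for all $x$, and $La=r$;
\item[(ii)] for each $v\in[\frac12,1]$ there is a linear isometry $U(v):\R^d\to\R^{2d}$ with
$G(va)=vU(v)r$ and $G'(va)=U(v)A$;
\item[(iii)] on $B_4(0)$, $\|G'\|\le2\|A\|$ and $G$ satisfies (\ref{hanke}) with $c=50\varepsilon$.
\end{description}
\end{lemma}
\begin{proof}
{\it (i)--(ii)} Clearly $La=r$, and (\ref{hyp}) gives
\begin{equation}\label{Llow}
\|Lh\|\ge\tfrac12\|r\|\,\|h\|\quad\mbox{for all }h .
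\end{equation}
Choose $f\in C^\infty(\R)$ with $f(v)=1/v$ on $[\frac12,1]$, $|f|\le3$ and $|f'|\le5$. Define
\[
S=\frac{br^T-rb^T}{\|r\|^2},\qquad \Pi=I-\frac{rr^T}{\|r\|^2},\qquad T(v)=f(v)S+\mathrm{i}\,\varepsilon\Pi .
\]
Then $Sr=b$, $\Pi r=0$ and $\|S\|\le\varepsilon^2$, so that $\|T\|\le2\varepsilon$ and $\|T'+T^2\|\le9\varepsilon^2$.
The matrix $T(v)$ is skew-Hermitian. Hence the solution of $U'=UT$, $U(1)=I$, is unitary for every $v\in\R$.
We identify $\mathbb C^d$ with $\R^{2d}$ and set
\[
G(x)=U(a^Tx)\,Lx .
\]
This gives (i). With $v=a^Tx$, $\xi=Lx$ and $t=a^Th$,
\begin{align}
G'(x)h&=U(v)\big(Lh+t\,T(v)\xi\big),\label{d1}\\
G''(x)(h,h)&=U(v)\big(2t\,T(v)Lh+t^2(T'(v)+T(v)^2)\xi\big).\label{d2}
\end{align}
If $x=va$ and $v\in[\frac12,1]$, then $\xi=vr$ and $T(v)\xi=b$. So $G'(va)=U(v)(L+ba^T)=U(v)A$, which proves (ii).

{\it (iii)} Let $\|x\|\le4$. Since $\|r\|\le\|Aa\|\le\|A\|$, equation (\ref{d1}) gives
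\[
\|G'(x)\|\le(1+8\varepsilon)\|L\|\le(1+8\varepsilon)(1+\varepsilon^2)\|A\|\le2\|A\| .
\]
Write $\xi=\Pi\xi+ur$ with $u\in\R$. Then $\Pi\xi=L(x-ua)$, and (\ref{Llow}) yields
$\|\Pi\xi\|\ge\frac12\|r\|(|u|-4)$. Therefore
\begin{equation}\label{xi}
\|\xi\|\le3\|\Pi\xi\|+4\|r\| .
\end{equation}
Let $Y=\|G'(x)h\|$. The imaginary and the real part of the vector $Lh+tT(v)\xi$ have norm at most $Y$, whence
\[
\varepsilon|t|\,\|\Pi\xi\|\le Y,\qquad \|Lh\|\le Y+3\varepsilon^2|t|\,\|\xi\| .
\]
By (\ref{Llow}), $|t|\,\|r\|\le2\|Lh\|$. So the first inequality and (\ref{xi}) give
$\varepsilon|t|\,\|\xi\|\le3Y+8\varepsilon\|Lh\|$. Inserting this in the second one, we get
$\|Lh\|\le(1+9\varepsilon)Y+24\varepsilon^2\|Lh\|$. It follows that
\[
\|Lh\|\le2Y,\qquad \varepsilon|t|\,\|\xi\|\le4Y .
\]
Now (\ref{d2}) implies
\begin{equation}\label{inf}
\|G''(x)(h,h)\|\le(8+36)\,\varepsilon|t|\,Y\le c\,\|h\|\,\|G'(x)h\| .
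\end{equation}

It remains to integrate (\ref{inf}). Let $x,x+h\in B_4(0)$, so that $c\|h\|\le1$. For $u\in[0,1]$ put
$\zeta(u)=G'(x+uh)h$. Let $Z=\max\|\zeta\|$ and $\bar\zeta=\int_0^1\zeta=G(x+h)-G(x)$. By (\ref{inf}),
$\|\zeta'\|\le c\|h\|Z$, and thus
\[
\|\zeta(u)-\bar\zeta\|\le\tfrac12c\|h\|Z\le\tfrac12Z,\qquad u\in[0,1].
\]
Hence $Z\le2\|\bar\zeta\|$ and $\|\zeta(0)-\bar\zeta\|\le c\|h\|\,\|\bar\zeta\|$. This is (\ref{hanke}).
\end{proof}

We are ready to prove the main result. No attempt has been made to optimize the constant.

\begin{theorem}\label{lower}
Let $D$ be an $M$-stable rule of order $m$. Let $\kappa,R>0$ and $0<cR\le1/8$, and let $\delta>0$ be so small that
\[
K=\frac{cR}{3100}\sqrt{\frac{\kappa R}{M\tau\, m\,\delta}}\ \ge1 .
\]
Then there are a $C^\infty$ map $F:\R^{2m+4}\to\R^{2m+4}$, data $\yd=y$ and a point $x_0$ such that
\begin{description}
\item[(i)] Assumption \ref{A1} holds, even with $B_{4R}(\xd)$ in place of $B_{2R}(\xd)$;
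\item[(ii)] the function $\|F(x)-y\|^2$ is a convex quadratic;
\item[(iii)] Algorithm 2.1 with the rule $D$ gives $\|r_k\|>\tau\delta$ and $\rho_k\ge1$ for all $k\le K$, with no rejected step.
In particular, $k_*>K$.
\end{description}
\end{theorem}
\begin{proof}
{\it Normalization.} The rule $\hat D(J,r)=R^{-1}D(\frac\kappa2J,\frac{\kappa R}2r)$ is $M$-stable and of order $m$.
Running $D$ on $F(x)=\frac{\kappa R}2\hat F(x/R)$ is equivalent to running $\hat D$ on $\hat F$. This
replaces $(\kappa,R,c,\delta)$ by $(2,1,cR,2\delta/(\kappa R))$ and leaves $K$ unchanged. So we assume
$\kappa=2$ and $R=1$, and we set
\[
\varepsilon=\frac c{50},\qquad \nu=\frac{\varepsilon^2}2,\qquad \sigma=5\tau\delta,\qquad N=2m+1,\qquad
H=\sqrt{\frac{4MN\sigma}{\nu}} .
\]
Since $N\le3m$, we have $H^2\le3\cdot10^5M\tau m\delta/c^2=6\cdot10^5/(3100K)^2$. Thus
\begin{equation}\label{H}
H\le\frac1{4K}\le\frac14 .
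\end{equation}
In particular $N\sigma<1$. Let $A$ and $r(W)$ be as in Lemma \ref{cheb}, and note that $\|A\|=1$.

{\it Choice of the perturbation.} The function $W\mapsto\nu\sigma D(A,r(W))-W$ is continuous on
$[0,\nu H]$ and positive at $0$. By Lemma \ref{cheb} its value at $\nu H$ is at most
$4MN\sigma/H-\nu H=0$. Let $W\in(0,\nu H]$ be a zero, and let $\Delta=D(A,r(W))$. Then
\begin{equation}\label{fix}
W=\nu\sigma\Delta,\qquad \sigma\Delta\le H .
\end{equation}

{\it Direction of the step.} Let $p=p(A,r(W),\Delta)$. Since $\|A^{-1}r(W)\|\ge1/\sigma>\Delta$, the
trust region is active, and $a=-p/\Delta=(a_0,\dots,a_{m+1})$ is a unit vector. From
$p=-(A^2+\lambda I)^{-1}Ar(W)$ and (\ref{fix}) we obtain
\[
a_0>0,\qquad |\varsigma_ia_i|\le W|w_i|/\Delta=\nu\sigma|w_i|,\quad i\ge1 .
\]
Hence $\sum_{i\ge1}a_i^2\le(N\sigma\nu)^2\le\nu^2$, so that $a_0\ge0.9$, and
$\sigma\le\|Aa\|\le\sigma\sqrt{1+\nu^2}$. The angle between $Aa$ and the first coordinate vector is at most
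$\nu/a_0\le1.2\nu$. The angle between $r(W)$ and the same vector is at most $W\le\nu/4$. So the angle between
$Aa$ and $r(W)$ is at most $1.5\nu$, and its tangent is at most $2\nu=\varepsilon^2$.

Let $r=\omega\,r(W)$ be the orthogonal projection of $Aa$ onto the span of $r(W)$, and let $b=Aa-r$. Then
\[
b^Tr=0,\qquad\|b\|\le\varepsilon^2\|r\|,\qquad \tfrac12\sigma\le\|r\|\le\tfrac43\sigma,\qquad 0<\omega\le\|r\| .
\]
The smallest singular value of $A$ is $\sigma$, so (\ref{hyp}) holds. Put $t=\omega\Delta$. By homogeneity,
(\ref{fix}) and (\ref{H}), for every $v>0$,
\begin{equation}\label{self}
D(A,vr)=vt,\qquad p(A,vr,vt)=-vt\,a,\qquad 0<t\le\tfrac43H\le\frac1{3K}.
\end{equation}

{\it The system and its iterates.} Let $G$ be given by Lemma \ref{twist} with $d=m+2$. To obtain a
square system we add $d$ idle variables and set
\[
F(x,x')=G(x),\qquad \xd=0,\qquad \yd=y=0,\qquad x_0=(a,0).
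\]
Claims (i) and (ii) follow from Lemma \ref{twist}. The idle variables affect neither $\|J\|$ nor the
moments, and the steps leave them at zero, so we ignore them.

Suppose that $x_k=va$ with $v\in[\frac12,1]$. Then $(J_k,r_k)=(U(v)A,vU(v)r)$. This pair has the same matrix norm,
the same moments and the same trust-region subproblems as $(A,vr)$. By (\ref{self}), the first trial step is
$-vta$. The norm of the residual at the trial point is $(1-t)v\|r\|$, whereas the model predicts
\[
\|vr-vtAa\|=v\|(1-t)r-tb\|\ge(1-t)v\|r\| .
\]
So $\rho_k\ge1$ and $x_{k+1}=(1-t)x_k$. For $k\le K$ we have $(1-t)^k\ge1-Kt\ge\frac23$. By induction,
$x_k=(1-t)^ka$ and $\|r_k\|\ge\frac23\|r\|\ge\sigma/3>\tau\delta$ for all such $k$.
\end{proof}

The number $cR$ may be any small positive constant. If $cR<(q\tau-1)/(1+\tau)$, the system satisfies
Assumption 4.1 of \cite{bmr} at $x_0$, because $B_{3R}(x_0)\subset B_{4R}(\xd)$. It also satisfies
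Assumption 3.1 there, since by (\ref{Llow}) the variables that are not idle stay within distance $2R$ of $\xd$ on the
level set of $x_0$. Theorem \ref{lower} further shows that a logarithmic iteration count requires $m$ to be at least of
order $\delta^{-1}|\log\delta|^{-2}$.

\section{A rule that attains the bound}\label{sec:up}
For odd $j$ let $z_j=P_j(JJ^T/\|J\|^2)\,r$, and define
\begin{equation}\label{Dm}
D_m(J,r)=\max_{j\le m,\ j\ \mathrm{odd}}\ \frac{z_j^Tr-q\|r\|^2}{\max\{\|J^Tz_j\|,\ \|J^Tr\|/j\}} .
\end{equation}
The $j$th quotient is a continuous function of $\|J\|,\mu_0,\dots,\mu_j$, so $D_m$ is a rule of order $m$.
Since $z_1=r$, the rule $D_1$ is (\ref{polyak}), and
\begin{equation}\label{chain}
D_m(J,r)\ge(1-q)\frac{\|r\|^2}{\|J^Tr\|}\ge(1-q)\frac{\|r\|}{\|J\|}\ge(1-q)\frac{\|J^Tr\|}{\|J\|^2}.
\end{equation}
Thus the following lemma contains \cite[Lemma 3.2]{bmr}.

\begin{lemma}\label{safe}
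If $\|p\|\le D_m(J,r)$, then $\|r+Jp\|\ge q\|r\|$.
\end{lemma}
\begin{proof}
Let $j$ attain the maximum in (\ref{Dm}). By (\ref{poly}), $\|z_j\|\le\|r\|$, and so
\[
\|r\|\,\|r+Jp\|\ge z_j^T(r+Jp)\ge z_j^Tr-\|J^Tz_j\|\,D_m(J,r)\ge q\|r\|^2 .\qedhere
\]
\end{proof}

No rule of order one that enforces the $q$-condition can exceed $D_1$ at any pair. Indeed, the matrix
$\diag(\|J\|,\|J^Tr\|/\|r\|)$ and the vector $(0,\|r\|)^T$ give the same values of $\|J\|,\mu_0,\mu_1$ as $(J,r)$, and for
them the $q$-condition fails with any larger radius.

To bound $D_m$ from below we use an inequality of the form
\begin{equation}\label{split}
|r^TJh|\le\alpha\|h\|+\beta\|Jh\|\quad\mbox{for all }h .
\end{equation}
It holds, for instance, if $r$ lies within distance $\beta$ of a vector $r'$ with $\|J^Tr'\|\le\alpha$. The next lemma shows that
$D_m$ reduces the effect of such a perturbation by the factor $m$.

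\begin{lemma}\label{large}
If (\ref{split}) holds with $\alpha\ge0$ and $0\le\beta\le(1-q)\|r\|/8$, then
\[
D_m(J,r)\ge\frac{(1-q)\|r\|^2}{4(\alpha+\beta\|J\|/m)} .
\]
\end{lemma}
\begin{proof}
Let $B=J^TJ/\|J\|^2$. We have $z_j^TJh=r^TJP_j(B)h$, and (\ref{poly}) gives $\|P_j(B)\|\le1$ and
$\|JP_j(B)\|\le\|J\|/j$. Hence $\|J^Tz_j\|\le\alpha+\beta\|J\|/j$. Using also the case $j=1$, we see that the $j$th
denominator in (\ref{Dm}) is at most $\alpha+\beta\|J\|/j$.

Next, let $Q_j(t)=(1-P_j(t))/t$. Then $r-z_j=Jh$ with $h=\|J\|^{-2}Q_j(B)J^Tr$. By (\ref{poly}),
$\|h\|\le(j-1)\|r\|/\|J\|$ and $\|Jh\|\le2\|r\|$. So the $j$th numerator is at least
\[
(1-q)\|r\|^2-\big((j-1)\alpha/\|J\|+2\beta\big)\|r\| .
\]
Take the largest odd $j\le m$ such that $(j-1)\alpha/\|J\|\le(1-q)\|r\|/4$. Its numerator is at least
$(1-q)\|r\|^2/2$. If $j+2>m$, then $j\ge m/2$. Otherwise, by maximality,
$2j\alpha/\|J\|\ge(j+1)\alpha/\|J\|>(1-q)\|r\|/4\ge2\beta$, so that $\beta\|J\|/j\le\alpha$. In both cases the
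denominator is at most $2(\alpha+\beta\|J\|/m)$.
\end{proof}

Condition (\ref{hanke}) limits the perturbation that one step can create.

\begin{lemma}\label{transfer}
Under the hypotheses of Lemma \ref{step}, including the $q$-condition, let $x^+=x+p$, $J^+=J(x^+)$ and
$r^+=F(x^+)-\yd$. Then $(J^+,r^+)$ satisfies (\ref{split}) with
\[
\alpha=(1+CcR)\lambda\Delta,\qquad \beta=Cc\Delta\|r\| .
\]
\end{lemma}
\begin{proof}
By homogeneity we may take $\|h\|=\Delta$. Then $x^++h\in B_{2R}(\xd)$, and
\[
(J^+-J)h=E(x,x^++h)-E(x,x^+)-E(x^+,x^++h).
\]
Applying (\ref{hanke}) to the three terms, and then (\ref{incr}), we get
\begin{align*}
\|(J^+-J)h\|&\le3c\Delta\big(\|F(x^+)-F(x)\|+\|F(x^++h)-F(x^+)\|\big)\\
&\le Cc\big(\|r\|\,\|h\|+\Delta\|J^+h\|\big).
\end{align*}
Since $r^+=s+E(x,x^+)$, equation (\ref{kkt}) and Lemma \ref{step}(iii) give
\begin{align*}
|(r^+)^TJ^+h|&\le|s^TJh|+\|s\|\,\|(J^+-J)h\|+\|E(x,x^+)\|\,\|J^+h\|\\
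&\le(\lambda\Delta+Cc\|r\|^2)\|h\|+Cc\Delta\|r\|\,\|J^+h\| .
\end{align*}
The claim follows from Lemma \ref{step}(ii).
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold and let $0<\delta\le\kappa R$. Then Algorithm 2.1 with the rule
$D_m$ is well defined, and
\begin{description}
\item[(i)] for $k<k_*$, the $q$-condition holds, the trust region is active and $\|x_{k+1}-\xd\|<\|x_k-\xd\|$;
\item[(ii)] the total number of rejected steps is at most $C$;
\item[(iii)] the stopping index satisfies
\[
k_*\le C\left(1+\log\frac{\kappa R}{\delta}+\sqrt{\frac{c\,\kappa R^2}{m\,\delta}}\,\right).
\]
\end{description}
\end{theorem}
\begin{proof}
{\it (i)} By Lemma \ref{safe}, all trial steps satisfy the $q$-condition. By induction Lemma \ref{step} applies
to all of them, and its part (iii) shows that the loop ends. We obtain (i), and also $\sum_k\Delta_k^2\le R^2$.

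{\it (ii)} Call iteration $k$ \emph{short} if $\Delta_k<\varepsilon R$ and \emph{long} otherwise. Let $\alpha_k,\beta_k$ be
the numbers that Lemma \ref{transfer} provides for $(J_{k+1},r_{k+1})$. Using Lemma \ref{step}(iii) and $cR<1$, we fix
$\varepsilon\in(0,1)$, depending only on $q,\tau,\chi,\eta,\gamma$, so that every trial radius below
$\varepsilon R/\gamma$ is accepted and every short iteration satisfies
\begin{equation}\label{short}
\|r_{k+1}\|\ge\tfrac12q\|r_k\|,\qquad \beta_k\le\tfrac18(1-q)\|r_{k+1}\| .
\end{equation}
Then a short iteration has no rejected step. There are at most $\varepsilon^{-2}$ long iterations. Each has at most
$\log\varepsilon/\log\gamma$ rejected steps, because its first radius is at most $R$.

{\it (iii)} At a short iteration $k<k_*$, (\ref{chain}) gives
\begin{equation}\label{range}
(1-q)\tau\delta/\kappa\le\Delta_k=D_m(J_k,r_k)\le R .
\end{equation}
For such $k$ let $d_k=\log(\|r_k\|/\|r_{k+1}\|)>0$. The achieved reduction is
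$\frac12(1-e^{-2d_k})\|r_k\|^2\le d_k\|r_k\|^2$. Thus (\ref{pred}), the acceptance test and Lemma \ref{step}(ii) imply
\begin{equation}\label{dk}
\eta\lambda_k\Delta_k^2\le d_k\|r_k\|^2,\qquad \Delta_k\le CRd_k .
\end{equation}
Suppose that $k+1<k_*$ and that both $k$ and $k+1$ are short. Put $\Lambda=\sqrt{c\kappa R^2/m}$. By (\ref{short}),
Lemmas \ref{large} and \ref{transfer}, and (\ref{dk}),
\[
\frac{\Delta_k}{\Delta_{k+1}}\le\frac{C\Delta_k}{\|r_k\|^2}\Big(\lambda_k\Delta_k+\frac{c\kappa\Delta_k\|r_k\|}{m}\Big)
\le C\Big(d_k+\frac{\Lambda^2d_k^2}{\|r_k\|}\Big).
\]
We take square roots and use $1+\frac12\log t\le\sqrt t$ on the left and $\sqrt{Cd_k}\le\frac12(1+Cd_k)$ on the right. This yields
\begin{equation}\label{tele}
1\le\log\frac{\Delta_{k+1}}{\Delta_k}+Cd_k\Big(1+\frac{\Lambda}{\sqrt{\|r_k\|}}\Big)
\le\log\frac{\Delta_{k+1}}{\Delta_k}+C\int_{\|r_{k+1}\|}^{\|r_k\|}\Big(\frac1t+\frac{\Lambda}{t^{3/2}}\Big)\,dt .
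\end{equation}
Let $\bar k\le k_*$ be finite. The short iterations before $\bar k$ form at most $\varepsilon^{-2}+1$ runs of consecutive
indices. We sum (\ref{tele}) over each run, omitting its last index. By (\ref{range}), the logarithms in each run add up to at
most $C+\log(\kappa R/\delta)$. The intervals of integration do not overlap and lie in
$[\tau\delta,\kappa R+\delta]$. Hence $\bar k\le C(1+\log(\kappa R/\delta)+\Lambda/\sqrt\delta)$, which proves (iii).
\end{proof}

The final iterates lie in $B_R(\xd)$ and satisfy $\|F(x_{k_*})-y\|\le(\tau+1)\delta$. So, for a fixed problem, all their
accumulation points as $\delta\to0$ solve (\ref{prob}). For linear problems $c=0$, and the count is
logarithmic already with $m=1$. This applies in particular to the system $Lx=0$, which has the same least-squares
function as the system of Theorem \ref{lower}.

\begin{corollary}\label{minimax}
Fix $\tau,\eta,\gamma,\kappa,R$, a number $q\in(1/\tau,1)$, and $c$ with
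$0<cR<\min\{\frac18,\frac{q\tau-1}{1+\tau}\}$. Let $k(m,\delta)$ be the infimum, over the rules of order $m$ that enforce
the $q$-condition, of the supremum of $k_*$ over all problems that satisfy Assumption \ref{A1}. Then, for small $\delta$ and
uniformly in $m\ge1$, $k(m,\delta)$ lies between two positive multiples of
\[
(m\delta)^{-1/2}+|\log\delta| .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{upper}. For $F(x)=\kappa x$ on $\R$, $\yd=y=0$ and $x_0=R$, the $q$-condition gives
$\|r_k\|\ge q^k\kappa R$, which proves the logarithmic lower bound. The rules are $1$-stable, so Theorem \ref{lower}
supplies the other term if $K\ge1$. If $K<1$, that term is bounded by a constant.
\end{proof}

\section{A radius with one step of memory}\label{sec:mem}
We finally show that Theorem \ref{lower} cannot be extended to radii that depend on the previous iteration. On a linear
problem, (\ref{kkt}) gives $\|g_{k+1}\|=\lambda_k\Delta_k$. On a nonlinear problem the right-hand side is the norm of the
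gradient of the old model at the new point, and it is free of the perturbation exploited in \S\ref{sec:low}. This suggests the choice
\begin{equation}\label{mem}
\Delta_0=(1-q)\frac{\|r_0\|^2}{\|g_0\|},\qquad \Delta_{k+1}=\frac{1-q}{2}\,\frac{\|r_{k+1}\|^2}{\lambda_k\Delta_k}.
\end{equation}

\begin{theorem}\label{memory}
Let $1/\tau<q<1$. There is $\chi_0>0$, depending only on $q,\tau,\eta$, with the following property. If Assumption \ref{A1} holds with
$cR\le\chi_0$ and $0<\delta\le\kappa R$, then in Algorithm 2.1 with the radii (\ref{mem})
\begin{description}
\item[(i)] every trial step satisfies the $q$-condition, is accepted and reduces the error;
\item[(ii)] $k_*\le C(1+\log(\kappa R/\delta))$, where $C$ depends only on $q,\tau,\eta$.
\end{description}
\end{theorem}
\begin{proof}
{\it (i)} We use Lemmas \ref{step} and \ref{transfer} with $\chi=\frac12(q\tau-1)/(1+\tau)$, so that their constants do not
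depend on $\chi_0\le\chi$. The first step satisfies the $q$-condition by Lemma \ref{safe}. Suppose that step $k$ does. Then
it reduces the error and $\Delta_k\le R$. If $\chi_0$ is small enough, the two lemmas show that it is accepted, that
$\|r_{k+1}\|\ge\frac12q\|r_k\|$, and that $(J_{k+1},r_{k+1})$ satisfies (\ref{split}) with
\[
\alpha=\tfrac32\lambda_k\Delta_k,\qquad \beta=\tfrac14(1-q)\|r_{k+1}\| .
\]
If $k+1<k_*$, the next trial step $p$ has $\|p\|\le\Delta_{k+1}$ and $\|J_{k+1}p\|\le\|r_{k+1}\|$. Hence
\[
r_{k+1}^T(r_{k+1}+J_{k+1}p)\ge\|r_{k+1}\|^2-\alpha\Delta_{k+1}-\beta\|r_{k+1}\|=q\|r_{k+1}\|^2 ,
\]
and the $q$-condition holds again.

{\it (ii)} The bounds (\ref{dk}) hold for these steps too. With (\ref{mem}) they give $\Delta_k/\Delta_{k+1}\le Cd_k$ whenever $k+1<k_*$. So
(\ref{tele}) holds with $\Lambda=0$. We sum it over $k$ and use $\Delta_0\ge(1-q)\tau\delta/\kappa$ and $\Delta_k\le R$.
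\end{proof}

\section{Conclusions}
We have determined how far the explicit radius of \cite{bmr} can be improved among stable rules, that is, among stable formulas
that are continuous, homogeneous and based on the norm of the current Jacobian and finitely many moments. Under Hanke's condition and from a close
initial guess, the worst-case number of iterations drops from order $\delta^{-2}$ to order $\delta^{-1/2}$ when (\ref{bmr}) is
replaced by (\ref{polyak}). With $m$ Jacobian products one gains a further factor $\sqrt m$, until the logarithmic term takes over, and no more.
For small $cR$, one step of memory gives a logarithmic count. This supports the decision in \cite[\S5]{bmr} to compute with a radius driven by the
previous iteration, although we have not analyzed that particular update and report no experiments.

Some questions remain open. The system in Theorem \ref{lower} depends on the rule and on $\delta$, so the theorem does not
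describe the behaviour of one fixed problem as $\delta\to0$. It does not cover discontinuous or inhomogeneous
formulas, such as those involving $\|r_k\|-\delta$. Finally, our bounds match in $m$ and $\delta$ but not in the
nonlinearity, which enters the lower bound through $cR$ and the upper bound through $\sqrt{cR}$.

\end{document}
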